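# Privacy Amplification by Measurement Noise: A Fourth-Root Law for Quantile Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Moataz and Ramon proposed that Gaussian measurement noise already present in a dataset can pay for part of the privacy of a quantile release. We determine how much it can pay. Suppose that $n$ records with $d$ attributes are observed with noise $\mathcal N(0,\sigma^2I_d)$, and that $(\epsilon,\delta)$-differential privacy is required for the true values, whatever they are. For populations of Euclidean spread $r\le\sigma\sqrt d$, the minimax error per attribute for marginal quantiles is, up to logarithmic factors,

$$\min\Big\{\sigma,\ \frac{\sigma}{\sqrt n}+\frac{r+\sigma d^{1/4}}{\epsilon n}\Big\}.$$

Protecting the measured values instead costs $\sigma\sqrt d/(\epsilon n)$. Measurement noise can therefore lower the sample complexity from $\sqrt d$ to $d^{1/4}$, and no further. The upper bound comes from a general amplification theorem for adaptive, nonlinear queries that all reuse the same measurements. The lower bound continues a tracing attack analytically in the variance of one record. For a single attribute, or under pure privacy, the conventional lower bound survives up to a logarithm.

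## 1 Introduction

Sensitive quantities are often recorded with error. The curator holds an assay result or a sensor reading, while the fact that needs protection is the value behind it. Differential privacy [DMNS06] is normally applied to the recorded data, so part of its budget goes to hiding measurement errors.

Moataz and Ramon [MR, Section 5] considered quantile release when privacy is required only for the underlying values and the measurement error is Gaussian. They designed a mechanism that reuses this error, and they suggested that it should give a better trade-off than the best conventional mechanisms. Their evidence is experimental and concerns one attribute. The question it raises is whether measurement noise can beat the *lower bounds* for conventional private estimation, and by how much.

The relevant lower bound is the cost of dimension. Estimating one quantile for each of $d$ Gaussian attributes incurs a privacy error of order $\sigma\sqrt d/(\epsilon n)$ per attribute [KLSU19, CWZ21]. The factor $\sigma\sqrt d$ is the distance between two measured records. The distance $r$ between true records can be much smaller, for example when individuals differ in only a few factors or a few coordinates.

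Two obstacles prevent us from simply replacing $\sigma\sqrt d$ by $r$. Privacy must hold for outliers too, and the curator cannot clip a value that it does not see. Also, each record is measured only once, so every answer reveals some of the noise on which later answers rely.

We show that the correct replacement is $r+\sigma d^{1/4}$. The table gives the privacy term of the minimax error, up to logarithms, for $r\le\sigma\sqrt d$.

| What is protected | Guarantee | Privacy error per attribute |
|---|---|---|
| Measured values | $(\epsilon,\delta)$ | $\sigma\sqrt d/(\epsilon n)$ (known) |
| True values | $(\epsilon,0)$ | at least $\sigma\sqrt d/(\epsilon n)$ |
| True values | $(\epsilon,\delta)$ | $(r+\sigma d^{1/4})/(\epsilon n)$ |

Our contributions are

- An amplification theorem (Theorem 4.3). After a screening step, any adaptive sequence of Lipschitz or bounded coordinatewise queries can be answered with noise calibrated to $r+\sigma d^{1/4}$. Privacy holds for all true datasets in $(\mathbb R^d)^n$.
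- A mechanism that releases all central quantiles of all attributes at this rate (Theorem 5.2).
- A matching lower bound for all mechanisms, and a proof that $\delta>0$ is necessary to go polynomially below the conventional rate (Theorems 6.1 and 6.2).

Section 2 defines the model and Section 3 reviews earlier work. Sections 4 and 5 present the mechanisms, Section 6 shows that they are optimal, and Section 7 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

Throughout, $\epsilon\in(0,1]$, $\sigma>0$ is known, and logarithms are natural unless a base is shown. We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $y^{(j)}$ is the $j$-th coordinate of $y$.
- Two datasets are adjacent if they differ in at most one record.
- $P\approx_{\epsilon,\delta}P'$ means that $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

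**Definition 2.1 (Latent privacy).** Given true values $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, a mechanism $M$ sees only

$$Y_i=x_i+\sigma Z_i,\qquad Z_i\sim\mathcal N(0,I_d)\text{ independent}.$$

It is *latently $(\epsilon,\delta)$-private* if the laws of $M(x+\sigma Z)$ and $M(x'+\sigma Z)$ satisfy $\approx_{\epsilon,\delta}$ for all adjacent $x,x'$. It is *conventionally private* if $y\mapsto M(y)$ is itself differentially private.

This is the model of [MR, Definition 5.1] with $d$ attributes. It is ordinary differential privacy for the whole process of measuring and releasing, and conventional privacy implies it.

Latent privacy at noise level $\sigma$ implies latent privacy at every larger level. To see this, condition on the excess noise and add it to both datasets.

**Definition 2.2 (Populations and quantiles).** Let $\mathcal P(r)$ consist of the laws of vectors $x\in\mathbb R^d$, with any mean $\theta$, such that

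$$\mathbb E\exp(\|x-\theta\|^2/r^2)\le2\qquad\text{and}\qquad\operatorname{Var}x^{(j)}\le\sigma^2\ \text{ for all }j.$$

The class $\mathcal P(0)$ consists of point masses. Let $Q_j(q)$ be the $q$-quantile of $x^{(j)}+\sigma Z^{(j)}$, and put $Q(q)=(Q_j(q))_{j\le d}$.

As in [MR, Section 6], the targets are quantiles of the measured population. For symmetric marginals, $Q(1/2)$ is also a vector of medians of the true population. The class $\mathcal P(r)$ is used only for accuracy and plays no role in privacy.

## 3 Related work

**Private quantile release:** Mechanisms for one or many quantiles of one attribute appear in [Smi11, KSS22, IBK+25]. They protect the values they receive. Our quantile mechanism uses the standard tree aggregation of [CSS11].

**Lower bounds in high dimension:** The $\sqrt d$ cost comes from fingerprinting and tracing arguments [BUV14, DSS+15, KLSU19, CWZ21]. Their attacker correlates the output with a record, including that record's Gaussian part. A latent privacy guarantee does not constrain this attacker, so a different argument is needed. Analyticity was used in [KMR+23] to rule out unbiased private estimators. Outliers seen through Gaussian noise have been studied without privacy, for instance in [KG24].

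**Randomness in the data as a source of privacy:** Noiseless privacy [BBG+11] relies on distributional assumptions about the records themselves. Amplification by shuffling [FMT21, HN24, TL26] does use noise attached to individual records. It requires the noisy laws of different inputs to overlap substantially, which fails on $\mathbb R^d$ and already at distance $\sigma d^{1/4}$ when $d$ is large. We know of no earlier minimax rates in the model of Definition 2.1.

**Tools:** Our screening step follows propose-test-release [DL09] and FriendlyCore [TCK+22]. That pairwise distances detect separations of order $\sigma d^{1/4}$ is familiar from Gaussian clustering [DS00, AK01]. We bound changes of a mean by relative entropy, as in [BG99, RZ16]. We apply this bound along a posterior process of the kind used in nonlinear filtering and stochastic localization [Eld13].

## 4 Privacy amplification by measurement noise

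### 4.1 Screened Gaussian Mechanism - SGM

**Definition 4.1 (Admissible query).** A measurable map $g:\mathbb R^d\to\mathbb R^{d'}$ is *admissible* if both of the following hold.

1. For all $\theta$ and $v$, with $Y\sim\mathcal N(\theta,\sigma^2I_d)$, we have $\mathbb E\exp\langle v,g(Y)-\mathbb Eg(Y)\rangle\le e^{\|v\|^2/2}$.
2. For all $y,y'$, we have $\|g(y)-g(y')\|\le\sqrt d+\|y-y'\|/\sigma$.

Every $1/\sigma$-Lipschitz map is admissible, by Gaussian concentration. By Hoeffding's lemma, so is every map $y\mapsto(g_1(y^{(1)}),\dots,g_d(y^{(d)}))$ in which each $g_j$ is vector-valued with range of diameter at most 1. The output dimension $d'$ is arbitrary.

**Definition 4.2 (Screened Gaussian Mechanism).** The parameters are $\epsilon$, $\delta\in(0,1]$, a number of queries $T$, a nominal diameter $D\ge0$, and an integer $L\ge2\log(40n/\delta)$. Assume $n\ge40L^2/\epsilon$ and set

$$k=2L,\qquad G=\lfloor n/k\rfloor,\qquad\Delta=\lceil4L/\epsilon\rceil,\qquad N=G-2\Delta,\qquad m=Nk,$$

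$$R^2=2D^2+\sigma^2\big(4\sqrt{dL}+12L\big),\qquad s=\frac{40kR\sqrt{TL}}{\sigma\epsilon}.$$

1. Form $G$ disjoint numbered groups of $k$ records uniformly at random, and discard the remaining records. A group *passes* if $\|Y_i-Y_j\|^2\le2\sigma^2d+R^2$ for all $i,j$ in it.
2. Let $A$ be the number of passing groups. Output $\perp$ if $A<N$ or if $A+\mathrm{Lap}(4/\epsilon)<G-\Delta$. Otherwise keep the first $N$ passing groups.
3. For $t=1,\dots,T$, receive an admissible query $g_t$, which may depend on earlier answers. Release
$$\frac1m\Big(\sum_{i\text{ kept}}g_t(Y_i)+s\xi_t\Big),\qquad\xi_t\sim\mathcal N(0,I_{d'})\text{ independent}.$$

These choices give $m\ge n-22L^2/\epsilon\ge n/3$.

**Theorem 4.3 (SGM guarantees).** *SGM is latently $(\epsilon,\delta)$-private on all of $(\mathbb R^d)^n$.*

*If $\|x_i-x_j\|\le D$ for all $i,j$, then SGM does not abort and keeps groups $1,\dots,N$, except with probability at most $3ne^{-L/2}\le\delta$. The added noise has standard deviation*

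$$\frac sm=O\Big(\frac{(D/\sigma+d^{1/4})\sqrt T\,L^2}{\epsilon n}\Big)$$

*in each coordinate.*

The conventional Gaussian mechanism has $\sqrt d$ in place of $d^{1/4}$. Since the queries may be adaptive, the theorem also covers noisy gradient descent for any loss whose gradient is Lipschitz in the record.

The proof, in Appendix A.2, reduces adjacent datasets to the exchange of one group. Screening ensures that the law of this group has log-density about $\sqrt d$ with respect to a common Gaussian reference, up to logarithms and the contribution of $D$. The next lemma shows that this log-density can replace the squared sensitivity.

**Lemma 4.4 (Repeated queries to one hidden variable).** *Let $\nu,\gamma$ be probability measures with $\nu\le e^K\gamma$, and draw $V\sim\nu$ once. In round $t\le T$, a map $h_t$ with values in $\mathbb R^{d'}$ is chosen measurably from the earlier observations. Suppose that always*

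$$\int e^{\langle v,h_t\rangle}d\gamma\le e^{\|v\|^2/2}\quad\text{for all }v,$$

*and that $\|h_t\|\le b$ on a fixed set of full $\nu$-measure. Let $P_1$ be the law of the observations $(h_t(V)+s\xi_t)_{t\le T}$, and let $P_0$ be the law of $(s\xi_t)_{t\le T}$. For $L>0$ put*

$$\lambda=T/s^2,\qquad w=2\lambda(K+\lambda b^2+L+2).$$

*If $\sqrt{2wL}+w/2\le\epsilon'\le1$, then $P_1\approx_{\epsilon',\,9e^{-L}}P_0$.*

Ordinary composition gives a privacy loss variance of order $\lambda b^2$. In the lemma, $\lambda b^2$ only bounds how much the observer learns about $V$, and it is multiplied by a second factor $\lambda$.

**Example 4.5 (Gaussian mean).** Take $D=0$ and the single query $g(y)=y/\sigma$. If all true values equal an unknown $\theta\in\mathbb R^d$, SGM estimates $\theta$ with Euclidean privacy error $\widetilde O(\sigma d^{3/4}/(\epsilon n))$, where $\widetilde O$ hides logarithms. This is negligible against the sampling error once $n\gg\sqrt d\,L^4/\epsilon^2$. Conventional privacy requires $n\gtrsim d/\epsilon^2$ for that.

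## 5 Quantile release from noisy measurements

### 5.1 Screened Quantile Mechanism - SQM

**Definition 5.1 (Screened Quantile Mechanism).** Given $r\ge0$ and a public range $[-B,B]$ with $B\ge\sigma$, run SGM with

$$L=\Big\lceil2\log\frac{40ndB}{\sigma\delta}\Big\rceil,\qquad T=\Big\lceil\log_2\frac{4nB}{\sigma}\Big\rceil,\qquad D=2r\sqrt L.$$

Query $t$ divides $[-2B,2B]$ into $2^t$ equal cells. For each attribute it returns $2^{-1/2}$ times the indicator vector of the cell containing that attribute, after clipping to $[-2B,2B]$.

Let $u$ be an interior endpoint of the finest partition. Write $[-2B,u]$ as a union of at most $T$ cells, and let $\widehat F_j(u)$ be $\sqrt2$ times the sum of their answers for attribute $j$. The estimate $\widehat Q_j(q)$ is the least such $u$ with $\widehat F_j(u)\ge q$, clipped to $[-B,B]$. If there is no such $u$, or if SGM aborts, the estimate is 0.

The queries are admissible, so SQM is latently $(\epsilon,\delta)$-private.

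### 5.2 Consistency guarantees

**Theorem 5.2 (SQM accuracy).** *For each $q_0\in(0,1/2]$ there is a constant $C\ge40$ with the following property. Let the $x_i$ be i.i.d. from a law in $\mathcal P(r)$, and suppose that*

$$\mathcal E:=C\Big(\sigma\sqrt{\frac Ln}+\frac{(r+\sigma d^{1/4})L^{7/2}}{\epsilon n}\Big)\le\sigma.$$

*Then, with probability at least $1-\delta$, we have $|\widehat Q_j(q)-Q_j(q)|\le\mathcal E$ simultaneously for all $j\le d$ and all $q\in[q_0,1-q_0]$ with $|Q_j(q)|\le B$.*

The hypothesis implies $n\ge40L^2/\epsilon$, so the mechanism is defined. The proof is in Appendix B.

## 6 Limits of what measurement noise can provide

Fix $q\in(0,1)$. For $0\le\tau\le\sigma$, let the true values be i.i.d. $\mathcal N(\theta,\tau^2I_d)$, and define

$$\mathrm{err}_\tau(M)=\sup_{\theta:\ Q(q)\in[-\sigma,\sigma]^d}\Big(\frac1d\,\mathbb E\|M(Y)-Q(q)\|^2\Big)^{1/2}.$$

**Theorem 6.1 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for $0\le\delta\le\epsilon/(n\sqrt d)$.*

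*(a) Every latently $(\epsilon,\delta)$-private $M$ satisfies*
$$\mathrm{err}_\tau(M)\ge c\min\Big\{\sigma,\ \frac\sigma{\sqrt n}+\frac{\tau\sqrt d}{\epsilon n}\Big\}.$$

*(b) Every latently $(\epsilon,\delta)$-private $M$ satisfies*
$$\mathrm{err}_0(M)\ge c\min\Big\{\sigma,\ \frac{\sigma d^{1/4}}{\epsilon n\log\big(2+d^{1/4}/(\epsilon\sqrt n)\big)}\Big\}.$$

*(c) Every latently $(\epsilon,0)$-private $M$ satisfies*
$$\mathrm{err}_0(M)\ge c\min\Big\{\sigma,\ \frac{\sigma\sqrt d}{\epsilon n\log(2+1/\epsilon)}\Big\}.$$

*(d) Every conventionally $(\epsilon,\delta)$-private $M$ satisfies $\mathrm{err}_0(M)\ge c\min\{\sigma,\ \sigma\sqrt d/(\epsilon n)\}$.*

Parts (a) and (d) follow from the known tracing argument. Parts (b) and (c) are new.

The difficulty in (b) is that all true values coincide when $\tau=0$, so there is nothing to trace. We give one record an artificial perturbation of variance $t$. Privacy bounds the normalized correlation of the output with that record by a multiple of $t^{-1/2}$. Accuracy forces this correlation to be large, but only at $t=0$, where the privacy bound is infinite. The correlation is analytic in $t$ and is controlled on a complex disc of radius about $\sigma^2/\sqrt d$. This carries the privacy bound to $t=0$ and produces the fourth root. The proof is in Appendix C.

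We can now state the minimax rate. Let $\mathcal R$ be the infimum, over latently $(\epsilon,\delta)$-private mechanisms, of the worst-case value of $(\mathbb E\|M(Y)-Q(q)\|^2/d)^{1/2}$. The worst case is over populations in $\mathcal P(r)$ with $Q(q)\in[-\sigma,\sigma]^d$.

**Theorem 6.2 (Fourth-root law).** *Let $0\le r\le\sigma\sqrt d$, $0<\delta\le\epsilon/(n\sqrt d)$ and $\ell=\log(3nd/\delta)$. Then*

$$c\min\Big\{\sigma,\ \frac\sigma{\sqrt n}+\frac{r+\sigma d^{1/4}/\ell}{\epsilon n}\Big\}\ \le\ \mathcal R\ \le\ C_q\min\Big\{\sigma,\ \sigma\sqrt{\frac\ell n}+\frac{(r+\sigma d^{1/4})\,\ell^{7/2}}{\epsilon n}\Big\},$$

*where $c>0$ is absolute and $C_q$ depends only on $q$.*

For example, suppose $r\le\sigma d^{1/4}$ and the desired error is a small constant times $\sigma$. Up to logarithms, $d^{1/4}/\epsilon$ records are necessary and sufficient. Conventional privacy needs $\Omega(\sqrt d/\epsilon)$ records.

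**Remark 6.3.** For $d=1$, part (b) shows that measurement noise improves the worst-case privacy term by at most a logarithm. This is compatible with the constant-factor gains reported in [MR].

There is also no gain in rate for Gaussian populations with $\tau>\sigma$. The mechanism is then latently private at the larger noise level $\sigma'=\sqrt{(\sigma^2+\tau^2)/2}$. Part (a), with both scales equal to $\sigma'$, applies to the same law of measurements and gives the conventional bound.

## 7 Conclusion

Up to logarithms, Gaussian measurement noise reduces the privacy error of marginal quantile release by the factor $\min\{\sigma\sqrt d/r,\ d^{1/4}\}$. The proposal of [MR] thus yields a polynomial improvement when there are many attributes and noise accounts for most of the distance between measured records. Giving up pure privacy, as their mechanism does, is necessary for this improvement.

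The guarantee has limitations. The measurement errors must stay secret, so further releases from the same measurements must be analyzed jointly, for instance among the $T$ queries. The value used for $\sigma$ must not exceed the true noise level. An underestimate is safe for privacy but increases the effective $r$. Finally, our bounds differ by logarithmic factors, and the exact dependence on $\delta$ remains open.

# Appendix

By rescaling, we take $\sigma=1$ in all proofs. Facts (F1)–(F6) are stated in Appendix D.

## A Privacy amplification by measurement noise

### A.1 Proof of Lemma 4.4

Work under $P_0$, and realize $\xi_t=W_t-W_{t-1}$ for a standard Brownian motion $W$ in $\mathbb R^{d'}$. For $u\in(t-1,t]$ put $h_u=h_t$, which is determined at time $t-1$. Define

$$\Lambda_u(v)=\exp\Big(\frac1s\int_0^u\langle h_a(v),dW_a\rangle-\frac1{2s^2}\int_0^u\|h_a(v)\|^2da\Big),\qquad\bar\Lambda_u=\int\Lambda_u\,d\nu.$$

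The formula for the Gaussian density gives $\bar\Lambda_T=dP_1/dP_0$.

Let $\pi_u=\Lambda_u\nu/\bar\Lambda_u$ and $\mu_u=\int h_u\,d\pi_u$. Since $h$ is bounded, $\bar\Lambda$ is a positive continuous martingale. Itô's formula and the stochastic Fubini theorem give

$$\log\bar\Lambda_u=X_u-\tfrac12\langle X\rangle_u,\qquad X_u=\frac1s\int_0^u\langle\mu_a,dW_a\rangle.\tag{1}$$

**Bounding $\mu_u$.** Apply (F4) to the function $\langle\mu_u,h_u\rangle$. The hypothesis on $\gamma$ gives $\|\mu_u\|^2\le\mathrm{KL}(\pi_u\|\gamma)+\|\mu_u\|^2/2$. Using $\nu\le e^K\gamma$ and then Jensen's inequality, we obtain

$$\tfrac12\|\mu_u\|^2\le K+\int\log\frac{\Lambda_u}{\bar\Lambda_u}\,d\pi_u\le K+\log\int\Lambda_u^2\,d\nu-2\log\bar\Lambda_u.\tag{2}$$

For each $v$, the process $\Lambda_u(v)^2$ is an exponential martingale multiplied by $\exp(s^{-2}\int_0^u\|h_a(v)\|^2da)$. Hence

$$S_u=e^{-ub^2/s^2}\int\Lambda_u^2\,d\nu$$

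is a nonnegative continuous supermartingale with $S_0=1$.

**Stopping.** Let $E$ be the event that $|\log\bar\Lambda_u|\ge\epsilon'$ or $S_u\ge e^L$ for some $u\le T$. Let $\zeta$ be the first such time, and put $\zeta=T$ outside $E$.

Up to time $\zeta$, inequality (2) gives $\|\mu_u\|^2\le2(K+\lambda b^2+L+2)$. Thus $\langle X\rangle_\zeta\le w$. By (1) and (F5),

$$P_0(|\log\bar\Lambda_\zeta|\ge\epsilon')\le P_0(|X_\zeta|\ge\sqrt{2wL})\le2e^{-L}.$$

Optional stopping gives $P_0(S_\zeta\ge e^L)\le e^{-L}$. Therefore $P_0(E)\le3e^{-L}$.

By continuity, $\bar\Lambda_\zeta\le e^{\epsilon'}$. The event $E$ is determined at time $\zeta$, so

$$\mathbb E_0[\bar\Lambda_T\mathbb 1_E]=\mathbb E_0[\bar\Lambda_\zeta\mathbb 1_E]\le9e^{-L}.$$

Outside $E$ we have $e^{-\epsilon'}\le\bar\Lambda_T\le e^{\epsilon'}$. Both required inequalities follow. ∎

### A.2 Proof of Theorem 4.3

Write $\beta=e^{-L}$. By conditioning on the analyst's random choices, we may assume that each query is a fixed function of the earlier answers.

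**Step 1: what screening detects.** For $i\ne j$ and $u=x_i-x_j$, the variable $\|Y_i-Y_j\|^2$ has the law of $\|u\|^2+2\sqrt2\langle u,Z\rangle+2\|Z\|^2$. Use (F2) and the inequality $4\|u\|\sqrt L\le\|u\|^2/2+8L$. Each of the following bounds then fails with probability at most $2\beta$:

$$\|Y_i-Y_j\|^2\le2d+\tfrac32\|u\|^2+4\sqrt{dL}+12L,\tag{3}$$

$$\|Y_i-Y_j\|^2\ge2d+\tfrac12\|u\|^2-4\sqrt{dL}-8L.\tag{4}$$

At most $nL$ pairs are tested. If the true data have diameter at most $D$, then (3) shows that all groups pass except with probability $2nL\beta$. The Laplace variable is below $-\Delta$ with probability at most $\beta$. Since $(2nL+1)\beta\le3ne^{-L/2}$, this proves the claim about the kept groups. The bound on $s/m$ follows by substitution.

Call two records *close* if their true values are within distance $2R$. Call a group *tight* if all its pairs are close. By (4), a group that is not tight passes with probability at most $2\beta$.

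Now fix arbitrary adjacent datasets $x,x'$.

**Step 2: datasets without a large cluster.** Suppose that every record of $x$ is close to fewer than $n/2$ records, counting itself. A random group is then tight with probability at most $2^{-(k-1)}\le\beta$.

Couple the two runs using the same groups and the same noise. Except with probability $3n\beta$, no group passes under $x$, and hence at most one passes under $x'$. Since $N\ge2$, both runs abort. The output laws are therefore within total variation distance $3n\beta\le\delta$.

**Step 3: reduction to one group.** Otherwise there is a point $\theta$ within distance $2R$ of at least $n/2-1$ records common to $x$ and $x'$. A given group misses all these records with probability at most $(1/2+1/n)^k\le0.6^{2L}\le\beta$.

Discard an event of probability at most $n\beta$, and fix a partition in which every group contains such a record. Under either dataset, every tight group then has all its true values within $4R$ of $\theta$. If the differing record belongs to no group, the outputs have the same law. Otherwise call its group $a$.

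Call a group *exceptional* if its probability of passing is at most $2\beta$. Every other group is tight. Condition on which groups other than $a$ pass. This information has the same law under both datasets. After discarding probability at most $2n\beta$, we may assume that none of these passing groups is exceptional.

If at most $N-1$ of them pass, then continuing requires the Laplace variable to be at least $\Delta$. Both runs then abort except with probability $\beta$.

Suppose instead that at least $N$ of them pass. Condition also on the measurements of the first $N-1$. A run that continues keeps these $N-1$ groups and one *remaining group*. That group is either $a$ or the $N$-th passing group other than $a$.

The identity of the remaining group is determined by whether $a$ passes. Given this, and given that the run continues, its measurements have their Gaussian law conditioned on passing. This uses the independence of the groups and of the Laplace variable.

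**Step 4: hiding the remaining group.** Let $P_*$ be the law of the answers when the contribution of the remaining group to each query $g_t$ is replaced by $k\,\mathbb Eg_t(\theta+Z)$. This law is the same for $x$ and $x'$. We claim that, if the remaining group is not exceptional, the actual law $P$ of the answers satisfies

$$P\approx_{\epsilon/4,\,11\beta}P_*.\tag{5}$$

Write the measurements of this group as $(\theta,\dots,\theta)+u+z\in\mathbb R^{kd}$. Here $\|u\|^2\le16kR^2$, and $z$ is standard Gaussian before conditioning. By (F2) and $k=2L$, the event

$$J=\{\langle u,z\rangle\le2\|u\|\sqrt L,\ \ \|z\|^2\le5kd\}$$

fails with probability at most $2\beta^2$.

Let $\nu$ be the law of the group conditioned on both passing and $J$. The passing probability exceeds $2\beta$. So the extra conditioning on $J$ changes the law by at most $\beta$ in total variation, and the joint event has probability at least $\beta$.

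Let $\gamma=\mathcal N(\theta,I_d)^{\otimes k}$. On $J$, the log-density of the unconditioned law with respect to $\gamma$ is

$$\langle u,z\rangle+\tfrac12\|u\|^2\le\|u\|^2+2L.$$

Thus $\nu\le e^K\gamma$ with $K=16kR^2+3L$.

Define

$$h_t(y_1,\dots,y_k)=\frac1{\sqrt k}\sum_{i=1}^k\big(g_t(y_i)-\mathbb Eg_t(\theta+Z)\big).$$

Condition 1 of admissibility gives the exponential moment hypothesis of Lemma 4.4. Condition 2 gives, on $J$,

$$\|h_t\|^2\le\sum_{i=1}^k\big(2\sqrt d+\|y_i-\theta\|\big)^2\le28kd+64kR^2\le8kR^4=:b^2.$$

The last inequality uses $R^4\ge16d$ and $R^2\ge12$.

The answers are obtained from the observations $h_t+(s/\sqrt k)\xi_t$ by a fixed, recursively invertible map. That map sends the law of pure noise to $P_*$. Apply Lemma 4.4 with noise scale $s/\sqrt k$. Then

$$\lambda=\frac{\epsilon^2}{1600kR^2L},\qquad K+\lambda b^2+L+2\le18kR^2,\qquad w\le\frac{36\epsilon^2}{1600L}.$$

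Hence $\sqrt{2wL}+w/2\le\epsilon/4$, and the lemma gives parameters $(\epsilon/4,9\beta)$. Removing the conditioning on $J$ adds at most $e^{\epsilon/4}\beta\le2\beta$. This proves (5).

**Step 5: combining the bounds.** Let $p_0$ be the probability of continuing when $a$ fails. When $a$ passes, the probabilities of continuing and of aborting change by factors within $e^{\pm\epsilon/4}$. Put

$$P_{**}=(1-p_0)\,\delta_\perp+p_0P_*,$$

where $\delta_\perp$ is the point mass at $\perp$.

By (5), the output law given the outcome for $a$ is $\approx_{\epsilon/2,\,11\beta}P_{**}$, unless $a$ is exceptional and passes. That event has probability at most $2\beta$. By (F1), the output law under each dataset is $\approx_{\epsilon/2,\,13\beta}P_{**}$. The two output laws therefore satisfy $\approx_{\epsilon,\,35\beta}$.

Averaging over the conditioning in Step 3 gives parameters $(\epsilon,(3n+35)\beta)$. Finally, $(3n+35)\beta\le\delta$. ∎

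## B Quantile release from noisy measurements

### B.1 Proof of Theorem 5.2

Let $F_j$ be the distribution function of the $j$-th measured attribute. We have $T\le L$ and $2^T\le8nB$. Consider the following events.

- All true values lie within $r\sqrt L$ of the mean. By Markov's inequality this fails with probability at most $2ne^{-L}$.
- SGM continues and keeps groups $1,\dots,N$. Given the first event, this fails with probability at most $3ne^{-L/2}$.
- For every $j$, the empirical distribution function of groups $1,\dots,N$ is uniformly within $\sqrt{L/m}$ of $F_j$. These groups form an i.i.d. sample, so by (F3) this fails with probability at most $2de^{-2L}$.
- The added noise in every $\widehat F_j(u)$ has absolute value at most $2s\sqrt{TL}/m$. Its variance is at most $2Ts^2/m^2$, so this fails with probability at most $16ndBe^{-L}$.

The total failure probability is at most $23ndBe^{-L/2}\le\delta$. Clipping does not change the distribution function at interior grid points. So on the intersection of these events,

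$$|\widehat F_j(u)-F_j(u)|\le\eta:=\sqrt{\frac Lm}+\frac{2s\sqrt{TL}}m=O\Big(\sqrt{\frac Ln}+\frac{(r+d^{1/4})L^{7/2}}{\epsilon n}\Big).$$

Chebyshev's inequality gives $|Q_j(q)-\theta^{(j)}|\le\sqrt{2/q_0}$ and $\mathbb P(|x^{(j)}-\theta^{(j)}|\le2)\ge3/4$. Consequently, within distance 1 of $Q_j(q)$,

$$F_j'\ge c_0:=\tfrac34\,\varphi\big(\sqrt{2/q_0}+3\big),$$

where $\varphi$ is the standard normal density. Choose $C$ large enough that $\eta/c_0+1/n\le\mathcal E/2\le1/2$.

Every grid point below $Q_j(q)-\eta/c_0$ has $\widehat F_j<q$. The first grid point at or above $Q_j(q)+\eta/c_0$ is interior and has $\widehat F_j\ge q$. The grid spacing is at most $1/n$, and the final clipping cannot increase the error. The error is therefore at most $\eta/c_0+1/n\le\mathcal E$. ∎

## C Limits of what measurement noise can provide

### C.1 An extrapolation lemma

**Lemma C.1.** *Let $f$ be analytic near the closed unit disc and real on $[-1,1]$. Suppose that $|f|\le K$ on the disc and $|f|\le A$ on $[-1,1]$, where $A>0$. Then $|f'(0)|\le12A\log(2+K/A)$.*

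*Proof.* Let $p$ be the Taylor polynomial of $f$ of degree $j=\lceil\log_2(2+K/A)\rceil$. Cauchy's estimates give $|f-p|\le K2^{-j}\le A$ on $[-1/2,1/2]$. Thus $|p|\le2A$ there, and (F6) gives $|f'(0)|=|p'(0)|\le4jA$. Finally, $j\le3\log(2+K/A)$. ∎

### C.2 Proof of Theorem 6.1

The vector $Q(q)$ differs from $\theta$ by a known translation. Translating the input and output, and clipping the output, preserve privacy. We may therefore assume that $M$ takes values in $[-1,1]^d$ and estimates $\theta\in[-1,1]^d$.

Draw $\theta$ from the density $p(\theta)=\prod_j\cos^2(\pi\theta^{(j)}/2)$. Write $x_i=\theta+u_i$ with $u_i\sim\mathcal N(0,\tau^2I_d)$, and set

$$\alpha^2=\mathbb E\|M-\theta\|^2,\qquad\Gamma=\sum_{i=1}^n\mathbb E\langle M-\theta,Z_i\rangle.$$

Since $\mathrm{err}_\tau(M)\ge\alpha/\sqrt d$, we may assume $\alpha\le\sqrt d/(2\pi)$.

**Accuracy forces correlation.** This step is the van Trees argument [GL95]. Differentiating the Gaussian density of the measurement errors gives $\Gamma=\mathbb E\operatorname{div}_\theta\mathbb E[M\mid\theta]$. The density $p$ vanishes on the boundary of the cube, and $\mathbb E\|\nabla\log p\|^2=\pi^2d$. Integration by parts therefore gives

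$$\Gamma=d-\mathbb E\langle M-\theta,\nabla\log p(\theta)\rangle\ge d-\pi\alpha\sqrt d\ge d/2.\tag{6}$$

Cauchy–Schwarz gives $\Gamma\le\alpha\sqrt{nd}$, so

$$\alpha\ge\tfrac12\sqrt{d/n}.\tag{7}$$

**Privacy limits correlation.** For $t>0$, draw an independent $u\sim\mathcal N(0,tI_d)$. Let $M^{i,t}$ be the output when $x_i$ is replaced by $\theta+u$.

Condition on $\theta$, $u$ and the original true values. The variables $\langle M^{i,t}-\theta,u\rangle$ and $\langle M-\theta,u\rangle$ then have laws satisfying $\approx_{\epsilon,\delta}$, and both are bounded by $2\sqrt d\,\|u\|$. Unconditionally, the second has mean zero and expected absolute value at most $\alpha\sqrt t$. By (F1),

$$|\mathbb E\langle M^{i,t}-\theta,u\rangle|\le(2\epsilon\alpha+4\delta d)\sqrt t\le10\epsilon\alpha\sqrt t.\tag{8}$$

The last inequality uses (7) and $\delta\le\epsilon/(n\sqrt d)$.

**Parts (a) and (d).** For $\tau=0$, part (a) is (7). For $\tau>0$, we have $\mathbb E[u_i\mid Y,\theta]=\tau^2\,\mathbb E[Z_i\mid Y,\theta]$. Taking $t=\tau^2$ in (8) gives

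$$\tau^2\Gamma=\sum_i\mathbb E\langle M-\theta,u_i\rangle\le10n\epsilon\alpha\tau.$$

By (6), $\alpha\ge\tau d/(20\epsilon n)$. Together with (7), this proves (a).

For (d), take $\tau=0$. Conventional privacy lets us derive (8) with the measured record $Y_i$ replaced by $\theta+u$ and with $t=1$. This gives $\Gamma\le10n\epsilon\alpha$, and (d) follows.

**Part (b).** Take $\tau=0$. For complex $t$ with $|t|<1$, define

$$w_t(z)=(1+t)^{-d/2}\exp\Big(\frac{t\|z\|^2}{2(1+t)}\Big),\qquad H(t)=\frac1{1+t}\sum_{i=1}^n\mathbb E\big[\langle M-\theta,Z_i\rangle\,w_t(Z_i)\big].$$

Then $H(0)=\Gamma$.

For real $t\in(0,1)$, the function $w_t$ is the density of $\mathcal N(0,(1+t)I_d)$ with respect to $\mathcal N(0,I_d)$. In the run defining $M^{i,t}$, the vector $Y_i-\theta$ has this larger covariance, and $\mathbb E[u\mid Y,\theta]=t(Y_i-\theta)/(1+t)$. It follows that $tH(t)=\sum_i\mathbb E\langle M^{i,t}-\theta,u\rangle$. So (8) yields

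$$\sqrt t\,|H(t)|\le10n\epsilon\alpha\qquad(0<t<1).\tag{9}$$

For complex $t$, we have

$$1-2\operatorname{Re}\frac t{1+t}=\frac{1-|t|^2}{|1+t|^2}>0.$$

A Gaussian integral then gives

$$\mathbb E\big[\|Z\|^2|w_t(Z)|^2\big]=d\,|1+t|^2(1-|t|^2)^{-d/2-1}.$$

The vectors $Z_iw_t(Z_i)$ are independent, and they have mean zero by symmetry. Cauchy–Schwarz, applied to their sum, gives

$$|H(t)|\le\alpha\sqrt{nd}\,(1-|t|^2)^{-(d+2)/4}.\tag{10}$$

The same moment bound justifies Fubini's theorem on closed contours, so $H$ is analytic by Morera's theorem.

Put $\rho=1/(2\sqrt d)$ and $f(z)=\sqrt\rho\,z\,H(\rho z^2)$. By (9), $|f|\le10n\epsilon\alpha$ on $[-1,1]$. Also $(1-\rho^2)^{(d+2)/4}\ge(1-\rho^2)^d\ge3/4$, so (10) gives $|f|\le\alpha\sqrt n\,d^{1/4}$ on the unit disc. Now (6) and Lemma C.1 give

$$\frac{d^{3/4}}{2\sqrt2}\le\sqrt\rho\,\Gamma=f'(0)\le120\,n\epsilon\alpha\log\Big(2+\frac{d^{1/4}}{\epsilon\sqrt n}\Big).$$

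Solving for $\alpha/\sqrt d$ proves (b).

**Part (c).** Take $\tau=0$ and $\delta=0$. Fix $\theta$, an index $i$, a unit vector $v$, and an output event $E$ of positive probability. Let $h(a)$ be the probability of $E$ when $x_i=\theta+av$ and all other true values equal $\theta$.

The function $h$ integrates a function with values in $[0,1]$ against a shifted Gaussian density. It is therefore entire, and

$$|h(z)|\le e^{(\operatorname{Im}z)^2/2}\,h(\operatorname{Re}z).$$

Pure privacy gives $e^{-\epsilon}\le h(a)/h(0)\le e^\epsilon$ for real $a$. So $f=h/h(0)-1$ is bounded by $2\epsilon$ on $[-1,1]$ and by 6 on the unit disc. Lemma C.1 gives

$$\big|\mathbb E[\mathbb 1_{M\in E}\langle Z_i,v\rangle\mid\theta]\big|=|h'(0)|\le\kappa\,\mathbb P(M\in E\mid\theta),\qquad\kappa=24\epsilon\log(2+3/\epsilon).$$

This holds for every event $E$. Letting $v$ range over a countable dense set of unit vectors gives $\|\mathbb E[Z_i\mid M,\theta]\|\le\kappa$ almost surely. Hence $d/2\le\Gamma\le n\kappa\alpha$, which proves (c). ∎

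### C.3 Proof of Theorem 6.2

The class $\mathcal P(r)$ contains all point masses. For $r>0$ it also contains $\mathcal N(\theta,\tau^2I_d)$ with $\tau=r/(2\sqrt d)\le1/2$, because

$$\mathbb E\exp(\|x-\theta\|^2/r^2)=\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2.$$

Since $1/\epsilon\le1/\delta$, the logarithm in Theorem 6.1(b) is at most $\ell$. Parts (a) and (b) together give the lower bound.

For the upper bound, take $B=1$ and $q_0=\min(q,1-q)$ in Theorem 5.2, so that $L=O(\ell)$. If $\mathcal E>1$, the constant output 0 has error at most 1. Otherwise use SQM. Its failure event adds at most $4\delta\le4/n$ to the mean squared error per attribute. ∎

## D Technical complement

**(F1) Indistinguishability.** The following are direct consequences of the definition.

- If $P_\omega\approx_{\epsilon,\delta_\omega}P'_\omega$ for each $\omega$, then mixtures with the same weights satisfy $\approx_{\epsilon,\mathbb E\delta_\omega}$. Any two laws satisfy $\approx_{0,1}$.
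- If two laws each satisfy $\approx_{\epsilon/2,\delta}$ with a third law, they satisfy $\approx_{\epsilon,(1+e^{\epsilon/2})\delta}$ with each other.
- If real variables $U,U'$ are bounded in absolute value by $b$ and their laws satisfy $\approx_{\epsilon,\delta}$, then $|\mathbb EU-\mathbb EU'|\le(e^\epsilon-1)\mathbb E|U'|+2\delta b$. To see this, integrate the tail probabilities of the positive and negative parts.

**(F2) Gaussian tails [BLM13, LM00].** For $Z\sim\mathcal N(0,I_p)$ and $a>0$, each of the following events has probability at most $e^{-a}$:

$$\langle u,Z\rangle>\|u\|\sqrt{2a},\qquad\|Z\|^2>p+2\sqrt{pa}+2a,\qquad\|Z\|^2<p-2\sqrt{pa}.$$

**(F3) Dvoretzky–Kiefer–Wolfowitz inequality [Mas90].** The empirical distribution function $F_m$ of $m$ i.i.d. observations satisfies $\mathbb P(\sup|F_m-F|>a)\le2e^{-2ma^2}$.

**(F4) Variational bound for relative entropy [BLM13].** For probability measures $\pi,\gamma$ and a $\pi$-integrable function $f$, we have $\int f\,d\pi\le\mathrm{KL}(\pi\|\gamma)+\log\int e^f\,d\gamma$.

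**(F5) Exponential martingale inequality [RY99].** Let $X$ be a continuous local martingale with $X_0=0$, and let $\zeta$ be a bounded stopping time with $\langle X\rangle_\zeta\le w$. Then $\mathbb P(|X_\zeta|\ge a)\le2e^{-a^2/(2w)}$.

**(F6) Bernstein's polynomial inequality [BE95].** A real polynomial $p$ of degree at most $j$ satisfies $|p'(0)|\le(j/a)\max_{[-a,a]}|p|$ for every $a>0$.
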